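# The Second Term in the Oracle Complexity of Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Liu, Scheinberg and Takáč showed that one inner loop of SARAH reaches squared gradient norm $\epsilon$ on an average of $n$ smooth nonconvex functions with $n+O(L^2\Delta^2/\epsilon^2)$ component gradients. We prove that, while the second term is small compared with $n$, no randomized algorithm can reduce it by more than a constant factor. For $\tau$-gradient dominated sums, we determine the minimax error at every budget, up to a factor that depends only on the number of passes. With $q=L^2\tau^2/n\le1$, the error after exactly $k$ passes is of order $q^{k-1/k}$. Half a pass earlier it is of order $q^{k-1}$, half a pass later it is of order $q^k$, and we find the whole transition. This gives the leading term of the oracle complexity exactly, together with the sign and order of the second term.

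## 1 Introduction

Consider the problem

$$\min_{w\in\mathbb R^d}\Big\{P(w)=\frac1n\sum_{i\in[n]}f_i(w)\Big\},\tag{1}$$

in which every $f_i$ is $L$-smooth and possibly nonconvex, and $P$ has a global minimizer $w_*$. An algorithm sees the problem through the incremental first-order oracle (IFO) [3], which returns $(f_i(w),\nabla f_i(w))$ for a chosen pair $(i,w)$. A *pass* means $n$ calls. The error of an output $\hat w$ is $\mathbb E\|\nabla P(\hat w)\|^2$.

Nguyen, Liu, Scheinberg and Takáč [1] proved two guarantees for SARAH [2] on (1).

- One full gradient followed by $\nu$ further calls gives error $O(L\Delta/\sqrt\nu)$, where $\Delta$ bounds the initial gap.
- If $P$ is $\tau$-gradient dominated and $\kappa=L\tau$, each such loop multiplies the error by $O(\kappa/\sqrt\nu)$.

In both results, a loop costs exactly one pass plus a number of calls that does not depend on $n$. We ask how much of this additional work is necessary.

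Later research settled the *total* cost up to a constant factor. SPIDER [4] and PAGE [5] use $O(n+\sqrt nL\Delta/\epsilon)$ calls. Lower bounds under averaged smoothness appear in [4, 6], and in [7] for gradient dominated sums. Hannah et al. [9] found that well-conditioned convex sums allow a logarithmic saving in the number of passes; see also [10].

The closest work is that of Peng, Tang and Jia [8]. For individually smooth components and all randomized algorithms, they prove that the complexity is $\Theta(n+\sqrt nL\Delta/\epsilon)$. For gradient dominated sums with $\kappa=O(\sqrt n)$, they prove that reducing the gap by a factor $\epsilon$ takes

$$\Theta\Big(n+\frac{n\log(1/\epsilon)}{1+\log(\sqrt n/\kappa)}\Big)$$

calls.

An unspecified constant in front of $n$ hides the work done after the full gradient. Under gradient domination it also becomes an unspecified *exponent* in the error. Put $q=\kappa^2/n$. A stage of the hard instance in [8] costs $\Omega(n)$ calls and shrinks the gap by $\Theta(q)$, while an epoch of their algorithm guarantees a factor $\Theta(\sqrt q)$. We remove these ambiguities, as Table 1 shows.

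**Table 1.** Error for a given budget. Here $1\le\nu\le n/2$, $q\le1$, and constant factors may depend on $k$.

| Setting and budget | SARAH [1] | Implied by [8] | Minimax error (this paper) |
|---|---|---|---|
| Nonconvex, $n+\nu$ | $O(L\Delta/\sqrt\nu)$ | not resolved | $\Theta(L\Delta/\sqrt\nu)$ |
| Gradient dominated, $kn$ | $O(q^{(k-1)/2})$ | $q^{\Theta(k)}$ for large $k$ | $\Theta(q^{k-1/k})$ |
| Gradient dominated, $(k+\frac12)n$ | $O(q^{k/2})$ | $q^{\Theta(k)}$ for large $k$ | $\Theta(q^{k})$ |

**Our contributions.**

- The single-loop bound of [1] is minimax optimal at every budget $n+\nu$ with $1\le\nu\le n/2$ (Theorem 1).
- For gradient dominated sums we give matching upper and lower bounds at every budget $kn+\nu$ with $|\nu|\le n/2$. They are sharp in $n$, $\kappa$ and $\nu$ jointly, with no logarithmic loss (Theorem 2).
- The contraction factor in [1] can be squared by letting the learning rate grow within the inner loop. This is optimal when the number of passes is bounded away from the integers. Near an integer, our optimal method also sets some components aside and queries them last.

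Our lower bounds share with [8] the use of smooth gates and of weak signals spread over all components. The idea that the least visited components limit progress appears in [9]. We also use additive secret sharing and Le Cam's two-point method. The new ingredients are a count of visits to each component that loses only $o(n)$ calls, and a mask that makes a single visit nearly useless for learning the local shape of $P$.

## 2 Stochastic Recursive Gradient Algorithms

The first algorithm is the inner loop of SARAH with an increasing learning rate. It accepts an inexact initial gradient, as in [11], and returns a non-uniformly chosen iterate, as in [14].

> **Algorithm 1: SARAH-UP$(w_0,v_0,m)$**
>
> Put $M=64\kappa^2$, $M_t=M+m-t$ and $\eta_t=4\tau/M_t$.
>
> For $t=0,\dots,m-1$:
> 1. If $t\ge1$, draw $i\in[n]$ uniformly and set $v_t=\nabla f_i(w_t)-\nabla f_i(w_{t-1})+v_{t-1}$.
> 2. Set $w_{t+1}=w_t-\eta_tv_t$.
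>
> Output $\tilde w=w_t$, where $t\in\{0,\dots,m-1\}$ has probability proportional to $1/(M_tM_{t+1})$.

The second algorithm makes progress *during* a pass. Like SAGA [12], it keeps a table with a point $y_i$ and the gradient $\nabla f_i(y_i)$ for each $i$. For $G\subseteq[n]$ put

$$D_G(x)=\frac1n\sum_{i\in G}\|x-y_i\|.$$

To *estimate $G$ at $x$ with $b$ draws*, sample $b$ indices independently from $G$ with probabilities $\pi_i=\|x-y_i\|/(nD_G(x))$. Average the vectors $(\nabla f_i(x)-\nabla f_i(y_i))/(n\pi_i)$, and add $\frac1n\sum_{i\in G}\nabla f_i(y_i)$. Each sampled vector has norm at most $LD_G(x)$. Hence the result is unbiased for $\frac1n\sum_{i\in G}\nabla f_i(x)$, with variance at most

$$L^2D_G(x)^2/b.\tag{2}$$

A repeated index costs only one call, and no draws are made if $D_G(x)=0$.

Fix a partition $[n]=Q\cup R$. The batches below grow geometrically, as in streaming SVRG [13].

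> **Algorithm 2: REFINE$(z,a,a',N_Q,N_R)$**
>
> Put $x_0=z$, $H=\emptyset$, $J=\lceil\log_2(a/a')\rceil$, $a_l=2^{-l}a$ and $b_{G,l}=\lceil\frac12N_G(a'/a_l)^2\rceil$.
>
> For $l=0,\dots,J-1$:
> 1. Estimate $Q\setminus H$, $R$ and $H$ at $x_l$ with $b_{Q,l}$, $b_{R,l}$ and $\lceil\kappa^2\rceil$ draws, respectively. Let $v^{(l)}$ be the sum of the three estimates.
> 2. For each $i$ drawn from $Q\setminus H$, store $y_i=x_l$ and its gradient, and add $i$ to $H$.
> 3. Set $x_{l+1}=$ SARAH-UP$(x_l,v^{(l)},\lceil16M\rceil)$.
>
> Output $z'=x_J$.

The gradients stored in step 2 count toward the next pass. Step 3 costs only $O(\kappa^2)$ calls. This independence of $n$, inherited from [1], is what makes our upper bound sharp in $\kappa$.

## 3 Complexity Analysis

**Assumption 1 ($L$-smooth).** $\|\nabla f_i(w)-\nabla f_i(w')\|\le L\|w-w'\|$ for all $i,w,w'$.

**Assumption 2 ($\tau$-gradient dominated).** $P(w)-P(w_*)\le\tau\|\nabla P(w)\|^2$ for all $w$.

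An algorithm with budget $T$ knows the parameters of the class and always makes at most $T$ calls. Its indices, query points and output may depend arbitrarily on its random seed and on earlier answers.

Let $\mathcal E(T)$ be the infimum over such algorithms of the worst-case error. The worst case is over problems in any finite dimension that satisfy Assumptions 1 and 2 and $\|\nabla P(0)\|\le1$. Replacing $f_i(w)$ by $f_i(\tau w)/\tau$ shows that $\mathcal E(T)$ depends only on $n$, $\kappa$ and $T$.

In all lemmas we therefore take $\tau=1$ and $L=\kappa$, and we assume $2\le\kappa\le\sqrt n$. We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $k$. Proofs are in the supplementary material.

The first two lemmas describe the algorithms.

**Lemma 1.** *Let $\Gamma=\frac Mm[P(w_0)-P(w_*)]+2\|v_0-\nabla P(w_0)\|^2$. Under Assumptions 1 and 2, Algorithm 1 makes at most $2(m-1)$ calls, and*

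$$\mathbb E\|\nabla P(\tilde w)\|^2\le\Gamma,\qquad \mathbb E\|\tilde w-w_0\|^2\le32(m/M)^2\,\Gamma.$$

**Lemma 2.** *There are absolute constants $\delta_0>0$ and $n_0$ with the following property. Let Assumptions 1 and 2 hold, and let $n\ge n_0$, $N_Q\le\delta_0n$ and $1\le a/a'\le q^{-1/2}$. Suppose the possibly random point $z$ and table satisfy*

$$\|\nabla P(z)\|_2\le Ka,\qquad \kappa\Big(\|D_G(z)\|_2+\frac{|G|}na\Big)\le Ka'\sqrt{N_G}\quad(G=Q,R).\tag{3}$$

*Then, for some $K'$ depending only on $K$, Algorithm 2 ends with*

$$\|\nabla P(z')\|_2\le K'a',\qquad\|D_H(z')\|_2\le K'a',\qquad\|z'-z\|_2\le K'a.$$

*It makes at most $|H|+N_R+O(\kappa^2J)$ calls, and $|H|\le N_Q+J$.*

For the lower bounds we reduce to problems in three dimensions. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. In any dimension, put $\chi(x)=\varphi(\|x\|^2)$. For $h:\mathbb R^3\to\mathbb R$, let $\|h\|_{C^2}$ be the supremum of $\max\{|h|,\|\nabla h\|,\|\nabla^2h\|\}$.

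The first two derivatives of $\chi$ have dimension-free bounds. So there is an absolute $c_*\in(0,1/40]$ such that the Hessian of $(x,y)\mapsto\chi(4y)h(x)$ has norm at most $\|h\|_{C^2}/(4c_*)$.

A *core problem* is a tuple of smooth functions $h_1,\dots,h_n$ on $\mathbb R^3$, accessed through their IFO. Its objective is $F(x)=\frac12\|x\|^2+\bar h(x)$, where $\bar h=\frac1n\sum_ih_i$. It is *admissible* if $\|h_i\|_{C^2}\le c_*\kappa$ for all $i$ and $\|\bar h\|_{C^2}\le c_*$. In that case $F$ has a unique minimizer $x_*$, and

$$\|x_*\|\le\tfrac1{40},\qquad\tfrac12\|x-x_*\|\le\|\nabla F(x)\|\le\tfrac32\|x-x_*\|.\tag{4}$$

A distribution over core problems is *$(T,s)$-hard* if the output $\hat x$ of every deterministic algorithm with budget $T$ satisfies

$$\mathbb P(\text{the problem is admissible and }\|\hat x-x_*\|\ge s)\ge1/20.$$

By averaging, the same then holds for randomized algorithms. The next lemma adds exactly one pass to the cost of any core problem.

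**Lemma 3.** *If a $(T,s)$-hard distribution exists, then $\mathcal E(n+T)\ge s^2/100$.*

**Lemma 4.** *(a) If $n$ exceeds an absolute constant and $0\le\nu\le n/2$ is an integer, there is a $(\nu,s)$-hard distribution with $s^2\ge c\,\kappa^2/\max\{\nu,\kappa^2\}$, where $c>0$ is absolute.*

*For each $k\ge2$ there are $q_0,c_1>0$ such that the following hold whenever $q\le q_0$ and $r$ is an integer in $[nq^{1/k},n]$.*

*(b) There is a $((k-1)n-r,\,s)$-hard distribution with $s^2\gtrsim(qr/n)^{k-1}$.*

*(c) If $r\le c_1n$, there is a $((k-1)n+r,\,s)$-hard distribution with $s^2\gtrsim q^kn/r$.*

These lemmas give our result for general nonconvex functions.

**Theorem 1.** *Let $n$ exceed an absolute constant, and let $1\le\nu\le n/2$ be an integer. Over problems that satisfy Assumption 1 and $P(0)-P(w_*)\le\Delta$, the minimax error with budget $n+\nu$ is $\Theta(L\Delta/\sqrt\nu)$, with absolute constants. The inner loop of SARAH in [1] attains it.*

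Solving for $\nu$ gives the complexity.

**Corollary 1.** *There is an absolute $C$ such that, for $C\le L\Delta/\epsilon\le\sqrt n/C$, the least budget that guarantees error $\epsilon$ is $n+\Theta(L^2\Delta^2/\epsilon^2)$.*

The main theorem concerns gradient dominated functions.

**Theorem 2.** *Fix an integer $k\ge1$. Let $n\ge n_0(k)$ and $2\le\kappa\le\sqrt n$, and put $q=\kappa^2/n$ and $r_k=nq^{1/k}$. For every integer $\nu$ with $|\nu|\le n/2$,*

$$\mathcal E(kn+\nu)\asymp\begin{cases}(q|\nu|/n)^{k-1},&\nu\le-r_k,\\[2pt] q^{\,k-1/k},&|\nu|\le r_k,\\[2pt] q^k\,n/\nu,&\nu\ge r_k.\end{cases}\tag{5}$$

In the last range, and in the first when $k\ge2$, the right side is a nonconstant power of $|\nu|$. A constant factor in the error therefore changes $\nu$ by only a constant factor, and (5) can be inverted.

**Corollary 2.** *Fix $\alpha\in(k-1,k)$. As $q\to0$, the least budget that guarantees error $q^\alpha$ is*

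$$kn+\Theta\big(nq^{\,k-\alpha}\big)\quad\text{if }\alpha>k-\tfrac1k,\qquad\quad kn-\Theta\big(nq^{(\alpha-k+1)/(k-1)}\big)\quad\text{if }\alpha<k-\tfrac1k.$$

## 4 Discussions on the Number of Passes

**Remark 1 (the exponent $k-1/k$).** With exactly $kn$ calls, extra visits to some components must be paid for by skipping others. Skipping $r$ components in the last pass leaves error $(qr/n)^{k-1}$. Making only $r$ extra visits leaves error $q^kn/r$. The two are equal at $r=r_k$. For fixed $\kappa$, the errors after exactly $1,2,3,4$ passes are thus of order $1$, $n^{-3/2}$, $n^{-8/3}$ and $n^{-15/4}$.

**Remark 2 (how far SARAH can be improved).** Run Algorithm 1 for $k$ outer loops with exact initial gradients and $m=\lfloor\nu/(2k)\rfloor+1$. By Lemma 1, this uses at most $kn+\nu$ calls and has error at most $(128k\kappa^2/\nu)^k$. It needs only $O(d)$ memory, and it matches (5) when $\nu\asymp n$. So the exponent in [1, Theorem 2] can be doubled. No learning rate, mini-batch size, stopping rule or other IFO method improves it further.

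**Remark 3 (convexity).** The hard objectives have Hessians between $\frac34I$ and $\frac54I$. Hence (5) is unchanged if Assumption 2 is strengthened to $1/(2\tau)$-strong convexity of $P$. For $\kappa=2$, the hard components are themselves strongly convex.

## 5 Conclusion

The single-loop bound of [1] is optimal in the work it does after the full gradient, as long as that work is at most half a pass. Its linear rate under gradient domination can be squared, and (5) gives the best possible error at each budget.

Our constants depend on $k$, so the results do not cover a number of passes that grows with $n$. The budget is a worst-case limit on calls, not an expectation. Our optimal method near a whole number of passes stores $n$ gradients, and we do not know whether $O(d)$ memory suffices there.

---

# Supplementary Material

## A Technical Proofs

### A.1 Proof of Lemma 1

Put

$$\Delta_t=\mathbb E[P(w_t)-P(w_*)],\quad g_t=\mathbb E\|\nabla P(w_t)\|^2,\quad u_t=\mathbb E\|v_t\|^2,\quad V_t=\mathbb E\|v_t-\nabla P(w_t)\|^2.$$

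We start from the two inequalities behind [1, Lemmas 1–3]:

$$\Delta_{t+1}\le\Delta_t-\frac{\eta_t}2g_t+\frac{\eta_t}2V_t-\frac{\eta_t}4u_t,\qquad V_t\le V_0+\kappa^2\sum_{j<t}\eta_j^2u_j.$$

The first follows from smoothness and $\eta_t\le1/(2\kappa)$. The second holds because $v_t-\nabla P(w_t)$ is a martingale whose increment at step $j+1$ has variance at most $\kappa^2\eta_j^2u_j$.

Let $\omega_t=\eta_t/M_{t+1}=4(1/M_{t+1}-1/M_t)$ and $S=\sum_{t<m}\omega_t=4m/(MM_0)\le4/M$. Assumption 2 gives

$$\Delta_t/M_{t+1}\le\Delta_t/M_t+\omega_tg_t/4.$$

Divide the descent inequality by $M_{t+1}$ and sum over $t$:

$$\frac14\sum_t\omega_t(g_t+u_t)\le\frac{\Delta_0}{M_0}+\frac S2V_0+\frac{S\kappa^2}2\sum_t\eta_t^2u_t.$$

Since $\eta_t^2\le4\omega_t$, we have $S\kappa^2\eta_t^2\le\omega_t/4$. Therefore

$$\frac1S\sum_t\omega_t\Big(g_t+\frac{u_t}2\Big)\le\frac Mm\Delta_0+2V_0=\Gamma.$$

This proves the gradient bound. Finally, $\eta_t\le M_0\omega_t$, so Cauchy–Schwarz gives

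$$\mathbb E\|\tilde w-w_0\|^2\le\Big(\sum_t\eta_t\Big)\sum_t\eta_tu_t\le2(M_0S)^2\Gamma=32(m/M)^2\Gamma.\qquad\square$$

### A.2 Proof of Lemma 2

For $l<J$ we have $a'/a_l\le2^{-(J-1-l)}$. Hence $\sum_lb_{G,l}\le N_G+J$, which gives the bounds on $|H|$ and on the number of calls.

Define

$$g_l=\frac{\|\nabla P(x_l)\|_2}{a_l},\quad e_l=\frac{\|v^{(l)}-\nabla P(x_l)\|_2}{a_l},\quad d_l=\max_{j<l}\frac{\|x_{j+1}-x_j\|_2}{a_j},\quad\Lambda_l=\sum_{j<l}2^{-j}d_{j+1},$$

with $d_0=0$. These are finite, by induction on $l$. Lemma 1 gives $g_{l+1}\le g_l/2+3e_l$. Together with its displacement bound, this yields

$$g_l\le K+6\max_{j<l}e_j,\qquad d_{l+1}\le C_1\Big(K+\max_{j\le l}e_j\Big)\tag{6}$$

for an absolute constant $C_1$.

We now bound the three parts of $e_l$. Table entries outside $H$ are unchanged, and $\|x_l-z\|_2\le a\Lambda_l$. So (3) gives, for $G=Q,R$,

$$\kappa\|D_{G\setminus H}(x_l)\|_2\le Ka'\sqrt{N_G}\,(1+\Lambda_l).$$

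By (2), each of the first two estimates has root-mean-square error at most $\sqrt2K(1+\Lambda_l)a_l$.

At most $b_{Q,j}$ members of $H$ are stored at $x_j$, and $\|x_l-x_j\|_2\le2a_jd_l$. Thus, at the start of stage $l$, and at termination when $l=J$,

$$\|D_H(x_l)\|_2\le\frac{2d_l}n\sum_{j<l}b_{Q,j}a_j\le\frac{d_l}n\Big(\frac{N_Qa'^2}{a_l}+4a\Big)\le d_la_l\Big(4\delta_0+\frac8{\sqrt n}\Big)\le\frac{d_la_l}{2C_1}.\tag{7}$$

We used $a_l\ge a'/2$ and $a/a'\le\sqrt n$. The last inequality fixes $\delta_0$ and $n_0$. By (2), the right side of (7) also bounds the root-mean-square error of the third estimate. Hence

$$e_l\le3K(1+\Lambda_l)+d_l/(2C_1).$$

This bound is nondecreasing in $l$. Substituting it into (6) and using $d_l\le d_{l+1}$ gives $d_{l+1}\le8C_1K(1+\Lambda_l)$. Therefore

$$1+\Lambda_{l+1}\le(1+\Lambda_l)(1+8C_1K2^{-l}),$$

and so $1+\Lambda_l\le e^{16C_1K}$ for all $l$. It follows that $\Lambda_l$, $d_l$, $e_l$ and $g_l$ are bounded in terms of $K$ alone. Since $a_J\le a'$, the three conclusions follow from the bound on $g_J$, from (7), and from the bound on $\Lambda_J$. $\square$

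### A.3 Proof of Lemma 3

Let $N=200n(n+T)$. Draw the following independently: a core problem from the hard distribution, a uniformly random standard basis vector $e$ of $\mathbb R^N$, and standard Gaussian vectors $z_1,\dots,z_n\in\mathbb R^N$. Let $\bar z$ be the average of the $z_i$. For a large number $B$, put $b_i=e+B(z_i-\bar z)$. On $\mathbb R^3\times\mathbb R^N$ define

$$f_i^0(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\langle b_i,y\rangle,\qquad f_i(x,y)=f_i^0(x,y)+\chi(4(y-e))\,h_i(x).$$

The last term is supported in the *gate* $\{\|y-e\|\le1/2\}$. The $N$ possible gates are disjoint.

Suppose the core problem is admissible. Then $\|\nabla^2f_i-I\|\le\kappa/4$ and $\|\nabla^2P-I\|\le1/4$. So Assumptions 1 and 2 hold with $L=\kappa$ and $\tau=1$. The $b_i$ average to $e$, so $\|\nabla P(0)\|=1$ and the minimizer of $P$ is $(x_*,e)$. In particular,

$$\|\nabla P(\hat x,\hat y)\|\ge\tfrac12\|\hat x-x_*\|.\tag{8}$$

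Take any algorithm with budget $n+T$, and first run it on the functions $f_i^0$. Call a query *initial* if some component has not been queried before it. If any query is not initial, then at least $n$ initial queries precede it.

Fix $t$ and $i$. On the event that $i$ is absent from the first $t-1$ queries, the $t$-th query is a function of the seed and $(b_j)_{j\ne i}$. Given $e$, this family is Gaussian with mean $(e,\dots,e)$ and covariance $B^2\Sigma$, where $\Sigma$ is fixed and nonsingular. For large $B$, its law is within total variation $1/N$ of a law that does not depend on $e$. So the probability that $i$ is still unqueried and query $t$ lies in the gate is at most $2/N$. By a union bound over $(t,i)$, some initial query lies in the gate with probability at most $1/100$.

Now build an algorithm for the core problem. It draws $e$ and the $b_i$ itself and simulates the given algorithm. It answers initial queries with $f_i^0$. It answers later queries with $f_i$, at the cost of one core call each. It returns the $x$-part of the output.

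This algorithm has budget $T$. It reproduces the true run on the $f_i$ unless an initial query lies in the gate. Hence, with probability at least $1/20-1/100$, the true run has an admissible problem and $\|\hat x-x_*\|\ge s$. By (8), the error is at least $s^2/100$ on some admissible problem. $\square$

### A.4 Proof of Lemma 4(a)

Let $\psi(x)=\chi(x)x_1$, $\sigma=c_*\kappa/(15\|\psi\|_{C^2})$ and $\gamma=\frac14\max\{\nu,\kappa^2\}^{-1/2}$. Put $h_i=\sigma\xi_i\psi$. The $\xi_i$ are independent signs, with mean $0$ under $\mathbb P_0$ and mean $\gamma$ under $\mathbb P_1$. Let $\bar\xi$ be their average.

Under either law $\mathbb E\bar\xi^2\le2/\kappa^2$, so $|\bar\xi|\le15/\kappa$ with probability at least $0.99$. In that case the problem is admissible and $x_*=(-\sigma\bar\xi,0,0)$.

Fix a deterministic algorithm with budget $\nu$. List the signs in the order in which their components are first queried, followed by the rest. Under each law the list is i.i.d., and the output is a function of its first $\nu$ entries. Couple the two lists as follows.

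- By Pinsker's inequality, the first $\nu$ entries can be made equal except with probability $\sqrt{\nu\gamma^2/2}<0.18$.
- Couple the other entries monotonically. The number that differ is binomial with mean at least $n\gamma/4\ge\sqrt n/16$. For large $n$, it is at least $n\gamma/8$ with probability at least $0.99$.

With probability at least $0.79$, both problems are admissible, the outputs agree, and the minimizers are at least $\sigma\gamma/4$ apart. So $\frac12(\mathbb P_0+\mathbb P_1)$ is $(\nu,\sigma\gamma/8)$-hard. $\square$

### A.5 Random layers and a count of visits

Fix $k\ge2$ and put $p=k-1$. Write $B(x,\rho)$ for a closed ball. A *bump* of scale $\rho\le1$ at $c\in\mathbb Z^3$, with coefficient $\theta=(\theta^0,\theta')\in\mathbb R\times\mathbb R^3$, is the function

$$x\mapsto\sigma\rho^2\,\chi(x/\rho-c)\,\big(\theta^0+\langle\theta',x/\rho-c\rangle\big).$$

We call $B(\rho c,2\rho)$ its *support* and the interior of $B(\rho c,\rho)$ its *plateau*. On the plateau it is affine, with gradient $\sigma\rho\theta'$.

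A *layer* of scale $\rho$ adds to each $h_i$ one bump at every $c$ with $\|c\|\le2/\rho$. The coefficients $\theta_{i,c}$ are independent. We use two kinds of layer.

- In a *sign layer*, $\theta^0=0$ and $\theta'$ is uniform on $\{\pm1\}^3$.
- In a *mask layer*, the four entries are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$.

Every $x$ with $\|x\|\le1/40$ is within $0.87\rho$ of the center of some bump of the layer.

The supports have bounded overlap. So there is an absolute $C_0\ge1$ with the following property. If all coefficient entries are at most $A$ in absolute value, the sum of the bumps over $c$ has $C^2$ norm at most $C_0\sigma A$ and gradient norm at most $C_0\sigma A\rho$. From now on set

$$\sigma=c_*\kappa/(2kC_0).$$

Our core problems are sums of at most $2k$ layers. Let $\mathcal G$ be the event that, in every layer, all entries of all averages $\frac1n\sum_i\theta_{i,c}$ are at most $1/\kappa$ in absolute value. On $\mathcal G$ the problem is admissible, and it remains so if layers are deleted. By (4), deleting a layer of scale $\rho$ then moves the minimizer by at most $\rho/20$.

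All scales used below are $\gtrsim q^k$, and all coefficient entries have means of size at most $1/(2\kappa)$. Hoeffding's inequality and a union bound give

$$\mathbb P(\mathcal G^c)\lesssim q^{-3k}e^{-1/(8q)},\qquad\text{so}\quad\mathbb P(\mathcal G)\ge0.99\ \text{ for small }q.\tag{9}$$

The next lemma says that almost every component approaches $x_*$ by at most one scale per visit.

**Lemma 5.** *Let $u\ge1$, $\lambda=\sigma\sqrt u/n\le1/100$ and $\rho_j=\lambda^{j-1}$. Suppose the layers are independent and include sign layers of scales $\rho_1,\dots,\rho_p$. Fix a deterministic algorithm. On $\mathcal G$ put $B_j=B(x_*,3\rho_j)$. Call a component* early *if, for some $j\in[p]$, one of the first $j$ queries to it lies in $B_{j+1}$. Then*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\cdot\#\{\text{early components}\}\big]\le108\,pu,\tag{10}$$

*and for every $U>0$,*

$$\mathbb P\big(\mathcal G,\ \text{at least }U\text{ components are never queried in }B_p,\ \hat x\in B_{p+1}\big)\le(36u/U)^{3/2}.\tag{11}$$

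*Proof.* Fix $j\in[p]$. Let $x'$ be the minimizer after the layer of scale $\rho_j$ is deleted, or $0$ if that problem is not admissible. Select the bump of this layer whose center is nearest to $x'$. The selection depends only on the other layers. Let $S_j$ be its support, and let $\xi_i\in\{\pm1\}^3$ be its slope coefficient in $h_i$.

On $\mathcal G$, its center is within $0.92\rho_j$ of $x_*$. Therefore

$$B_{j+1}\subset\text{plateau}\subset S_j\subset B_j.\tag{12}$$

Condition on all coefficients except $\xi_1,\dots,\xi_n$. Reveal $\xi_i$ when component $i$ is first queried in $S_j$. The revealed vectors determine the run, including the next query point. The unrevealed vectors remain independent and uniform.

Suppose $U$ vectors are unrevealed, and let $x$ be the next query point or the output. If $x$ is in the plateau, then $\nabla F(x)$ is a known vector plus $\sigma\rho_j/n$ times the sum of the unrevealed vectors. If $\mathcal G$ holds and $x\in B_{j+1}$, then $x$ is in the plateau, and (4) gives $\|\nabla F(x)\|\le4.5\,\sigma\rho_j\sqrt u/n$. So the sum lies in a known ball of radius $4.5\sqrt u$.

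By parity, this leaves at most $4.5\sqrt u+1\le6\sqrt u$ values for each coordinate of the sum. Each value has probability at most $U^{-1/2}$, and the three coordinates are independent. Thus the conditional probability of $\mathcal G\cap\{x\in B_{j+1}\}$ is at most $(36u/U)^{3/2}$. Taking $j=p$ and $x=\hat x$, and using $S_p\subset B_p$, proves (11).

Say that a component *jumps at level $j$* if its first query in $S_j$ lies in $B_{j+1}$. For each $U$, at most one query reveals a vector while exactly $U$ vectors are unrevealed. So the expected number of jumps at level $j$ on $\mathcal G$ is at most

$$\sum_{U\ge1}\min\{1,(36u/U)^{3/2}\}\le108u.$$

The convergence of this series is the reason for working in three dimensions.

Consider a component that never jumps. Let $t_j$ be the position, among its own queries, of its first query in $B_j$. If $t_{j+1}$ is finite, (12) shows that an earlier query to this component lies in $S_j\subset B_j$. Hence $t_{j+1}\ge t_j+1$, and by induction $t_{j+1}\ge j+1$. The component is not early, and (10) follows. $\square$

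### A.6 Proof of Lemma 4(b) and (c)

We choose a small $\delta>0$ depending on $k$, then a small $c_1$, and then a small $q_0$. Below, $C$ denotes absolute constants. Put

$$\alpha_j=(\sigma\sqrt{\delta r}/n)^{j-1},\qquad\beta_j=(\sigma\sqrt{\delta n}/n)^{j-1}.$$

The *main layers* are $2p$ independent sign layers of scales $\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_p$. For small $q$, Lemma 5 applies to the first family with $u=\delta r$ and to the second with $u=\delta n$. Indeed, $r\ge n\sqrt q\ge q^{-1/2}$ and $\lambda\le\sqrt q$.

Fix a deterministic algorithm. Let $\mathcal H$ be the event that $\mathcal G$ holds, at most $\sqrt\delta\,r$ components are early for the first family, and at most $\sqrt\delta\,n$ are early for the second. By (9), (10) and Markov's inequality,

$$\mathbb P(\mathcal H)\ge0.99-216p\sqrt\delta\ge0.98.\tag{13}$$

Let $V_-$ count the components queried fewer than $p$ times, and $V_+$ those queried more than $p$ times. The number of calls is at least $p(n-V_-)+V_+$.

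A component counted by $V_-$ that is not early for the first family is never queried in $B(x_*,3\alpha_p)$. On $\mathcal H\cap\{V_-\ge r/p\}$ there are at least $r/(2p)$ such components. So (11) gives

$$\mathbb P\big(\mathcal H,\ V_-\ge r/p,\ \|\hat x-x_*\|\le3\alpha_{p+1}\big)\le(72p\delta)^{3/2}\le0.01.\tag{14}$$

Both (13) and (14) remain valid when the two further independent layers below are added.

**Part (b).** Use the main layers only. A budget of $pn-r$ forces $V_-\ge r/p$. By (13) and (14), the distribution is $(pn-r,3\alpha_{p+1})$-hard, and $\alpha_{p+1}^2\asymp(qr/n)^p$.

**Part (c).** Put

$$\gamma=\delta/\sqrt r,\qquad\rho=\beta_{p+1},\qquad\rho'=\delta^{1/8}\gamma\sqrt n\,\rho,\qquad s=\sigma\gamma\rho.$$

Then $s^2\asymp q^kn/r$. We claim that

$$100\rho\le\rho'\le\alpha_p,\qquad s\le\alpha_{p+1}\le\rho,\qquad\gamma\le1/(2\kappa),\qquad2r\le\sqrt\delta\,n.\tag{15}$$

These follow from $r\le c_1n$, from $q(n/r)^k\le1$, and from

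$$\frac{\rho'}\rho=\delta^{9/8}\sqrt{\frac nr},\qquad\frac{\rho'}{\alpha_p}\le\sqrt{q(n/r)^p},\qquad\frac s{\alpha_{p+1}}\le\delta\sqrt{q(n/r)^k},\qquad\kappa\gamma=\delta\sqrt{qn/r}.$$

*Step 1: two distributions with separated minimizers.* Under $\mathbb P_0$, add to the main layers an independent sign layer of scale $\rho$ and an independent mask layer of scale $\rho'$.

Let $x^\circ$ be the minimizer for the main layers alone, or $0$ if that problem is not admissible. In each new layer, select the bump whose center is nearest to $x^\circ$. Denote the supports by $S$ (scale $\rho$) and $S'$ (scale $\rho'$). Then

$$S\subset B(x^\circ,2.87\rho),\qquad S'\subset B(x^\circ,2.87\rho'),\tag{16}$$

and, by (15), $S$ lies in the plateau of the selected mask bump.

Let $\zeta_i$ be the first slope entry of the selected sign bump in $h_i$. Define $\mathbb P_1$ like $\mathbb P_0$, except that, given the main layers, the $\zeta_i$ are independent signs with mean $\gamma$. By (15), the bound (9) holds under both laws.

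Given the main layers, consider the contribution of the two new layers to $\nabla F(x^\circ)$. Its mean is $0$ under $\mathbb P_0$ and $(s,0,0)$ under $\mathbb P_1$. Its variance is at most $C\sigma^2\rho'^2/n=C\delta^{1/4}s^2$. So it is within $s/100$ of its mean with probability at least $0.99$. On this event and $\mathcal G$, (4) gives

$$\|x_*-x^\circ\|\le s/50\ \text{ under }\mathbb P_0,\qquad\|x_*-x^\circ\|\ge s/2\ \text{ under }\mathbb P_1.\tag{17}$$

We show that $\frac12(\mathbb P_0+\mathbb P_1)$ is $(pn+r,s/10)$-hard. Say that the algorithm *fails* if the problem is admissible and $\|\hat x-x_*\|\ge s/10$. If it fails with probability at least $0.1$ under $\mathbb P_0$, we are done. Assume that it does not.

*Step 2: an accurate algorithm makes few informative queries.* By (13), (14), (15) and (17), the following hold together with $\mathbb P_0$-probability at least $0.86$:

$$\mathcal H,\qquad V_-<r/p,\qquad\|\hat x-x_*\|<s/10,\qquad\|x_*-x^\circ\|\le s/50.$$

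On this event the budget gives $V_+\le2r$. By (15) and (16), we also have $S\subset B(x_*,3\beta_{p+1})$ and $S'\subset B(x_*,3\alpha_p)$.

Take a component that is queried at most $p$ times. If it is not early for the first family, it is queried at most once in $S'$. If it is not early for the second family, it is never queried in $S$. Hence $\mathbb P_0(W)\ge0.86$, where $W$ is the event that:

1. at most $3r$ components are queried more than once in $S'$;
2. at most $2\sqrt\delta\,n$ components are queried in $S$;
3. $\|\hat x-x^\circ\|\le s/8$.

*Step 3: such queries cannot distinguish the two laws.* Let $\theta_i\in\mathbb R^4$ be the coefficient of the selected mask bump in $h_i$. Condition on all coefficients other than the pairs $(\theta_i,\zeta_i)$. The conditioning variables have the same law under $\mathbb P_0$ and $\mathbb P_1$, and they determine $x^\circ$, $S$ and $S'$. The pairs are independent across $i$.

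The unknown part of $h_i$ is

$$\chi(x/\rho'-c')\,\ell_{\theta_i}(x)+\zeta_i\phi(x),\qquad\text{where}\quad\ell_\theta(x)=\sigma\rho'^2\big(\theta^0+\langle\theta',x/\rho'-c'\rangle\big).$$

Here $c'$ is the lattice point of the selected mask bump, and $\phi$ is the selected bump of scale $\rho$ with coefficient $(0,(1,0,0))$.

For $x\in S$, define $v(x)\in\mathbb R^4$ by requiring that $\ell_{v(x)}$ have the same value and gradient as $\phi$ at $x$. Since $|\phi|\le C\sigma\rho^2$ and $\|\nabla\phi\|\le C\sigma\rho$, we have $\|v(x)\|\le C\rho/\rho'$. Put $v(x)=0$ for $x\notin S$.

Reveal information as follows.

- At the first query to component $i$ in $S'$, made at a point $x$, reveal $Y_i=\theta_i+\zeta_iv(x)$. This determines both the value and the gradient returned, because $S$ lies in the plateau of the mask bump.
- At the second query to component $i$ in $S'$, reveal $\zeta_i$. This determines $h_i$ completely.

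Queries outside $S'$ involve no unknowns. Halt the run just before any query that would violate condition 1 or 2. The event $W$ is determined by the conditioning variables and the halted sequence of revelations.

We bound the divergence of each revelation. For one of the first kind, let $g_\pm$ be the density of $\theta_i\pm v(x)$. The density of $Y_i$ is $\frac12(g_++g_-)$ under $\mathbb P_0$, and it changes by $\frac\gamma2(g_+-g_-)$ under $\mathbb P_1$. The Kullback–Leibler divergence is at most the chi-squared divergence, which is

$$\frac{\gamma^2}2\int\frac{(g_+-g_-)^2}{g_++g_-}\le\gamma^2\int(\sqrt{g_+}-\sqrt{g_-})^2\le C\gamma^2\|v(x)\|^2.$$

The last step holds because the square root of the density of $\theta_i$ is Lipschitz and compactly supported. The divergence is zero unless $x\in S$.

For a revelation of the second kind, apply Bayes' rule given $Y_i$. The two conditional probabilities of each value of $\zeta_i$ have ratio between $\frac{1-\gamma}{1+\gamma}$ and $\frac{1+\gamma}{1-\gamma}$, or both vanish. So the divergence is at most $16\gamma^2$, whatever the value of $Y_i$.

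By the chain rule, the divergence between the halted sequences is at most

$$2\sqrt\delta\,n\cdot C\gamma^2(\rho/\rho')^2+3r\cdot16\gamma^2=2C\delta^{1/4}+48\delta^2.$$

For small $\delta$, Pinsker's inequality gives $\mathbb P_1(W)\ge0.8$. By (9) and (17), with $\mathbb P_1$-probability at least $0.78$ the problem is admissible and $\|\hat x-x_*\|\ge s/2-s/8$. So the algorithm fails with probability at least $0.39$ under the mixture. $\square$

### A.7 Proof of Theorem 1

By [1, Theorem 1], the inner loop of SARAH with batch size $1$, length $m$ and $\eta=2/(L(\sqrt{1+4m}+1))$ has error at most $L\Delta(\sqrt{1+4m}+1)/(m+1)$. It makes $n+2(m-1)$ calls. Taking $m=\lfloor\nu/2\rfloor+1$ gives error at most $5L\Delta/\sqrt\nu$.

For the lower bound, put $\kappa=\max\{2,\sqrt\nu\}$. Lemmas 3 and 4(a) show that $\mathcal E(n+\nu)$ is at least an absolute constant. The problems in the normalized class are $\kappa$-smooth, and Assumption 2 bounds their initial gap by $1$.

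Replace $f_i(w)$ by $\Delta f_i\big(w\sqrt{L/(\kappa\Delta)}\big)$. The components become $L$-smooth, and the gap becomes at most $\Delta$. Squared gradient norms are multiplied by $L\Delta/\kappa\ge L\Delta/(2\sqrt\nu)$. $\square$

### A.8 Proof of Theorem 2

The right side of (5) lies between $q^k$ and $1$. Also $\mathcal E\le1$, and $\mathcal E$ is nondecreasing in $\kappa$ and nonincreasing in the budget.

It suffices to treat $q\le q_0$, for a small $q_0$ depending on $k$. Indeed, if $q>q_0$ and $n\ge4/q_0$, comparison with $\kappa=\sqrt{q_0n}$ then shows that both sides of (5) are $\asymp1$.

**The case $k=1$.** Here $r_1=\kappa^2$. The lower bound follows from Lemmas 3 and 4(a), with monotonicity for $\nu<0$. The upper bound follows from $\mathcal E\le1$ and from Lemma 1 with $v_0=\nabla P(0)$ and $m=\lfloor\nu/2\rfloor+1$.

From now on $k\ge2$.

**Lower bound.** If $\nu\le-r_k$, apply Lemmas 3 and 4(b) with $r=|\nu|$. Otherwise put $r=\max\{\nu,\lceil r_k\rceil\}$.

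If $r\le c_1n$, Lemmas 3 and 4(c) give

$$\mathcal E(kn+\nu)\ge\mathcal E(kn+r)\gtrsim q^kn/r,$$

as required.

If $r>c_1n$, the right side of (5) is $\asymp q^k$. Since $kn+\nu\le(k+1)n-\lfloor n/2\rfloor$, the bound follows from Lemmas 3 and 4(b), applied with $k+1$ and $\lfloor n/2\rfloor$ in place of $k$ and $r$.

**Upper bound.** Put $\delta=\min\{\delta_0,1/(10k)\}$. Every use of REFINE below has $1\le a/a'\le q^{-1/2}$. So the terms $O(\kappa^2J)$ and $J$ in Lemma 2 add up to $O(nq\log(2/q))$. For small $q$ this overhead is at most $\delta r_k$, because $r_k\ge n\sqrt q$.

*Case $\nu\le r_k$.* Let $r=\max\{-2\nu,\lceil r_k\rceil\}$ and $\vartheta=r/n$, so that $q\le\vartheta^k\le1$. Let $R$ be any set of $r$ components, and let $Q$ be the rest. Put

$$A_j=(q\vartheta)^{(j-1)/2},\qquad\bar A_j=q^{(j-1)/2}.$$

We construct $z_1,\dots,z_k$ so that, after round $j$,

$$\|\nabla P(z_j)\|_2\lesssim A_j,\qquad\|D_Q(z_j)\|_2\lesssim\bar A_j,\qquad\text{and}\quad D_R(z_j)=0\ \text{ if }j<k.\tag{18}$$

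Round $1$ fills the table at $z_1=0$. For $1\le j<k$, round $j+1$ has three steps.

(i) Compute $z'=$ REFINE$(z_j,A_j,\bar A_{j+1},\delta n,\delta r)$. Condition (3) holds because

$$\kappa\bar A_j=\bar A_{j+1}\sqrt n,\qquad\kappa\vartheta A_j\le\bar A_{j+1}\sqrt r.$$

Then query every $i\in Q\setminus H$ at $z'$ and store the result. By Lemma 2,

$$\|\nabla P(z')\|_2\lesssim\bar A_{j+1},\qquad\|D_Q(z')\|_2\lesssim\bar A_{j+1},\qquad\|D_R(z')\|_2\lesssim\vartheta A_j.$$

This step costs at most $|Q|+2\delta r$ calls.

(ii) Compute $z_{j+1}=$ REFINE$(z',\bar A_{j+1},A_{j+1},\delta r,\delta r)$. Condition (3) holds because $\bar A_{j+1}\le A_j$ and

$$\kappa\bar A_{j+1}\le A_{j+1}\sqrt r,\qquad\kappa\vartheta A_j=A_{j+1}\sqrt r.$$

The first of these is equivalent to $q\le\vartheta^{j+1}$. Lemma 2 gives $\|\nabla P(z_{j+1})\|_2\lesssim A_{j+1}$. Its bounds on $D_H$ and on the displacement give $\|D_Q(z_{j+1})\|_2\lesssim\bar A_{j+1}$. This step costs at most $3\delta r$ calls.

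(iii) If $j+1<k$, query every $i\in R$ at $z_{j+1}$ and store the result.

This establishes (18) for $j+1$. Step (iii) is omitted in the last round, so the total number of calls is at most

$$kn-r+5k\delta r\le kn-r/2\le kn+\nu.$$

The error of $z_k$ is $\lesssim A_k^2=(qr/n)^{k-1}$. This matches the first two ranges of (5).

*Case $\nu\ge r_k$.* Take $R=\emptyset$ and fill the table at $z_1=0$. For $1\le j<k$, compute

$$z_{j+1}=\text{REFINE}(z_j,\bar A_j,\bar A_{j+1},\delta n,0),$$

and refresh the components outside $H$ at $z_{j+1}$. As in step (i), both $\|\nabla P(z_j)\|_2$ and $\|D_Q(z_j)\|_2$ are $\lesssim\bar A_j$ after each round $j$. Finally, output

$$\text{REFINE}\big(z_k,\ \bar A_k,\ \bar A_k\kappa/\sqrt\nu,\ \delta\nu,\ 0\big).$$

Condition (3) holds, so the error is $\lesssim\bar A_k^2\kappa^2/\nu=q^kn/\nu$. The number of calls is at most $kn+\delta\nu+k\delta r_k\le kn+\nu$. $\square$
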